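\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\bK}{\mathbf K}
\newcommand{\sd}{\mathsf d}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\Oi}{O_\infty}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title{Debiased Sinkhorn iterations are second-order accurate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The debiased Sinkhorn algorithm of Janati, Cuturi and Gramfort adds one scaling step to iterative Bregman projections (IBP) and returns visibly sharper Wasserstein barycenters. Its justification rests on a computation for Gaussians, which concerns a minimizer and not the iterates. We prove that the algorithm itself removes the entropy bias, for general smooth positive densities on the flat torus. After $O(\eps^{-1}\log(1/\eps))$ iterations with regularization $\eps$, its output is within $O(\eps^2)$ of the density of the unregularized barycenter in the uniform norm, and it stays there for any polynomial number of iterations. The error of IBP is of order exactly $\eps$ unless the barycenter is uniform. On a grid of mesh $h$, the debiased algorithm reaches the error $O(h^4\log^2(1/h))$. For two inputs in any dimension, and for any number of inputs in dimension one, this holds from the usual initialization with no further assumption. Otherwise we assume that the barycenter has a smooth positive density and begin with IBP steps. The proof uses an explicit Lyapunov function for the linearized iteration and never inverts the Gaussian kernel.
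\end{abstract}

\section{Introduction}

The Wasserstein barycenter of probability measures $\alpha_1,\dots,\alpha_K$, with positive weights $w_k$ summing to one, is the measure
\[
\rho=\operatorname*{argmin}_\alpha\ \sum_{k=1}^K w_kW_2^2(\alpha_k,\alpha)
\]
\citep{AC}. On a fixed grid this is a large linear program, whose solutions can be unstable \citep{CP}. The usual remedy is to add an entropy of strength $\eps$ and run IBP \citep{BCCNP,Sol}, which blurs the result. \citet{JCG} replaced the entropic cost by the Sinkhorn divergence \citep{Fey} and derived an iteration with one more scaling vector. They proved that the Sinkhorn barycenter of univariate Gaussians with a common variance has that same variance. Their experiments support a much broader claim: the iteration computes unblurred barycenters, and does so as fast as IBP. We prove this claim for smooth positive densities.

Later work gives parts of the picture. The Gaussian formulas extend to higher dimension \citep{JMPC,MGM}. The \emph{value} of the Sinkhorn divergence is within $O(\eps^2)$ of the transport cost for regular densities \citep{CRLVP,CT}. \citet{Chi} deduced an $O(\eps^2)$ gap in the barycenter objective for a different, doubly regularized barycenter, which has a convergent algorithm \citep{VC}. His bound for the Sinkhorn barycenter involves the Fisher information of that barycenter, which is not controlled. Closest in method is \citet{Ber}, who showed that Sinkhorn's algorithm for two marginals on the torus follows a parabolic Monge--Amp\`ere equation, and approximates the optimal potential within $O(\eps\log(1/\eps))$. To our knowledge, no earlier result bounds the distance from the debiased iterates to $\rho$.

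There are three difficulties. The debiased iteration is neither order preserving nor an alternating minimization. Its fixed-point equation is a Gaussian deconvolution, so errors at high frequency are essentially undamped. Finally, the density depends on second derivatives of the potentials, so first-order estimates on potentials do not suffice.

\paragraph{Main contributions}
(1) We expand the output of the algorithm to all orders in $\eps$, uniformly in space, in the mesh, and over a long window of iterations. The first-order term vanishes, whereas it does not for IBP. (2) We prove the stability estimate behind this expansion. Its constants do not depend on $\eps$, on the mesh, or on the smallest eigenvalue of the kernel.

Section~\ref{s:results} states the theorems. Section~\ref{s:stability} proves linear stability. Section~\ref{s:orbit} combines it with approximate solutions of high order, a strategy due to \citet{Str}. Section~\ref{s:applications} draws the computational consequences.

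\section{Entropy bias of the iterates}\label{s:results}

\paragraph{Notation}
The $\alpha_k$ are $C^\infty$ positive probability densities on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Their barycenter is unique \citep{KP}. The grid is $\cX=h\mathbb Z^d/\mathbb Z^d$ with $1/h\in\mathbb N$. On $\cX$ we write $\langle f\rangle=h^d\sum_xf(x)$, $\|f\|_2^2=\langle f^2\rangle$ and $\alpha_k^h=\alpha_k/\langle\alpha_k\rangle$. For a $K$-tuple $f$, let
\[
\bar f=\sum_kw_kf_k,\qquad \Pi f=(f_k-\bar f)_k .
\]
Inner products of tuples carry the weights $w_k$. Constants $C,c>0$ may change from line to line. They depend on the inputs, the weights and the order of the expansion, but never on $\eps$, $h$ or time. We write $f=\Oi(\eta)$ if $\|f\|_{C^m(\mathbb T^d)}\le C_m\eta$ for every $m$.

\paragraph{IBP and the debiased iteration}
The periodized Gaussian kernel
\[
\gamma_\eps(x)=\sum_{n\in\mathbb Z^d}\frac{e^{-|x+n|^2/2\eps}}{(2\pi\eps)^{d/2}},
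\qquad \bK f(y)=h^d\sum_{x\in\cX}\gamma_\eps(x-y)f(x)
\]
is symmetric and positive semidefinite. Our $\eps$ is the $\eps'^2$ of \citet{JCG}. Their Algorithm~1 starts from $b_k=\sd=1$ and repeats
\begin{equation}\label{eq:alg}
a_k\gets\frac{\alpha_k^h}{\bK b_k},\qquad
\alpha\gets\sd\prod_k(\bK a_k)^{w_k},\qquad
b_k\gets\frac{\alpha}{\bK a_k},\qquad
\sd\gets\sqrt{\frac{\sd\,\alpha}{\bK\sd}} .
\end{equation}
Let $\alpha^{(t)}$ be the $t$-th value of $\alpha$. IBP is the same iteration without the last update. Set $n_\eps=\eps^{-1}\log(1/\eps)$. We always work in the regime
\begin{equation}\label{eq:regime}
C\eps\le1,\qquad Ch^2\log(1/\eps)\le\eps ,
\end{equation}
with $C$ large enough. There is no lower bound on $h$.

\paragraph{Regular barycenters}
For a smooth periodic function $u$, let $T_u=\mathrm{id}+\nabla u$ and $A_u=I+\nabla^2u$. A family of such functions is \emph{admissible} if $\nabla u=\Oi(1)$ and $A_u\succeq cI$ uniformly. Then $T_u$ is a diffeomorphism of $\mathbb T^d$. The pullback of $\alpha_k$ and the linearization of its logarithm are
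\[
M_k[u]=(\alpha_k\circ T_u)\det A_u,\qquad
L_{k,u}v=\frac{\dv(M_k[u]A_u^{-1}\nabla v)}{M_k[u]} .
\]

\begin{assumption}\label{ass}
There are admissible $u_1^*,\dots,u_K^*$ with $\bar u^*=0$ such that $\rho=M_k[u_k^*]$ does not depend on $k$.
\end{assumption}

This says exactly that \emph{the barycenter has a smooth positive density}. If such $u^*_k$ exist, Kantorovich duality shows that $\rho$ is the barycenter. Conversely, optimal potentials between smooth positive periodic densities are admissible \citep{Cor}, and first-order optimality of the barycenter gives $\sum_kw_k\nabla u_k^*=0$. We write $L_k=L_{k,u_k^*}$.

\begin{theorem}[Blurring bias of IBP]\label{thm:ibp}
Under Assumption~\ref{ass}, there are smooth $\sigma$ and $v$ with $\bar v=0$ and $\sigma=L_k(v_k+\frac12\log\rho)$ for all $k$. There is $C$ such that, under \eqref{eq:regime} and for all $t\ge Cn_\eps$, the output of IBP satisfies
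\[
\max_\cX|\alpha^{(t)}-\rho-\eps\rho\sigma|\le C\eps^2 .
\]
Moreover, $\sigma\not\equiv0$ unless $\rho$ is constant.
\end{theorem}

\paragraph{Debiased iterates}
Our main results show that the last update in \eqref{eq:alg} cancels this term, within the same order of iterations.

\begin{theorem}[Debiasing from the usual initialization]\label{thm:cold}
Let $K=2$ or $d=1$. Then Assumption~\ref{ass} holds, and there are smooth functions $\rho_2,\rho_3,\dots$ with the following property. For every $N\ge2$ there is $C$ such that, under \eqref{eq:regime} and for all $Cn_\eps\le t\le\eps^{-N}$, the output of \eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
\max_\cX\Big|\alpha^{(t)}-\rho-\sum_{2\le j<N}\eps^j\rho_j\Big|\le C\eps^N .
\end{equation}
In particular, $\max_\cX|\alpha^{(t)}-\rho|=O(\eps^2)$ throughout this window.
\end{theorem}

\begin{theorem}[Debiasing for any number of inputs]\label{thm:warm}
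Let $K$ and $d$ be arbitrary and let Assumption~\ref{ass} hold. There are smooth functions $\rho_2,\rho_3,\dots$, and for every $N\ge2$ a constant $C$, with the following property. If \eqref{eq:regime} holds and the update of $\sd$ is skipped during the first $t_0\ge Cn_\eps$ iterations, then \eqref{eq:main} holds whenever $Cn_\eps\le t-t_0\le\eps^{-N}$.
\end{theorem}

The three proofs are completed at the end of Section~\ref{s:orbit}.

\section{The debiased iteration is stable uniformly in $\eps$ and $h$}\label{s:stability}

\paragraph{Logarithmic variables}
Given $b_k$, let $a_k=\alpha_k^h/\bK b_k$. The plan $\pi_k(y,x)=a_k(y)\gamma_\eps(x-y)b_k(x)$ has marginals $\alpha_k^h$ and $\mu_k=b_k\bK a_k$. Write $\sd=e^p$ and $b_k=e^{q-u_k/\eps}$ with $\bar u=0$, and define
\[
\ell_k(u,q)=\log\mu_k,\qquad \kappa(p)=\log(\bK e^p)-p .
\]
After an iteration, $\prod_kb_k^{w_k}$ is the previous $\sd$, so $q^t=p^{t-1}$. Hence \eqref{eq:alg} reads
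\begin{equation}\label{eq:log}
\frac{u^{t+1}-u^t}{\eps}=\Pi\ell(u^t,p^{t-1}),\qquad
(Zp)^t=\bar\ell(u^t,p^{t-1})-\kappa(p^t),
\end{equation}
where $(Zp)^t=2p^{t+1}-p^t+p^{t-1}$ and $p^0=p^{-1}=0$. The output is
\begin{equation}\label{eq:out}
\log\alpha^{(t+1)}=p^t-p^{t-1}+\bar\ell(u^t,p^{t-1}).
\end{equation}
The roots of $2z^2-z+1$ are distinct and have modulus $2^{-1/2}$. So a sequence with $(Zg)^t=O(\eta e^{-c\eps t})$ and initial values $O(\eta')$ satisfies
\begin{equation}\label{eq:Z}
g^t=O(\eta'2^{-t/2}+\eta e^{-c\eps t}).
\end{equation}
In passing, another normalization of $\bK$ or of the inputs amounts to starting from a constant $p^0=p^{-1}=s$. This changes \eqref{eq:out} only by $O(|s|2^{-t/2})$.

\paragraph{Linearization}
For $(Y,X)\sim\pi_k$, define the Markov operators
\[
Q_kf=\mathbb E\big[\mathbb E[f(X)\mid Y]\mid X=\cdot\,\big],\qquad Pf=\frac{\bK(\sd f)}{\bK\sd}.
\]
Both are self-adjoint with spectrum in $[0,1]$: the first in $L^2(\mu_k)$, the second in $L^2(\nu)$ with $\nu=\sd\,\bK\sd$. To first order, perturbations $\xi$ of $\log\sd$ and $f_k$ of $\log b_k$ become
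\begin{equation}\label{eq:lin}
\xi^+=R\xi-\tfrac12\overline{Qf},\qquad f_k^+=\xi+Q_kf_k-\overline{Qf},\qquad R=I-\tfrac12P .
\end{equation}
At high frequency, $P$ and $Q_k$ nearly vanish and $\xi^+\approx\xi$. We therefore cannot expect a uniform contraction, and look for a norm that does not increase. As in the control-theoretic analysis of algorithms \citep{LRP}, the $Q_k$ will enter only through a quadratic inequality.

\begin{lemma}[Lyapunov function]\label{lem:lyap}
With norms and inner products in $L^2(\nu)$, let
\[
V(\xi,f)=4\|\xi\|^2-4\langle R\xi,\bar f\rangle+2\|\bar f\|^2+\|\Pi f\|^2 .
\]
Then $\frac12(\|\xi\|^2+\|f\|^2)\le V(\xi,f)\le6(\|\xi\|^2+\|f\|^2)$, and
\[
V(\xi^+,f^+)\le V(\xi,f)-2\sum_kw_k\langle Q_kf_k,f_k-Q_kf_k\rangle .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\|R\|\le1$ and $\|f\|^2=\|\bar f\|^2+\|\Pi f\|^2$. Put $s=\overline{Qf}$, $g=\Pi f$ and $g^+=\Pi f^+$. Then $\overline{f^+}=\xi$ and $Q_kf_k=s+g_k^+$. Since $R$ is self-adjoint,
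\begin{align*}
V(\xi,f)&=4\|\xi\|^2-2\|R\xi\|^2+2\|\bar f-R\xi\|^2+\|g\|^2,\\
V(\xi^+,f^+)&=2\|\xi\|^2-2\langle R\xi,s\rangle+\|s\|^2+\|g^+\|^2,\\
2\sum_kw_k\langle Q_kf_k,f_k-Q_kf_k\rangle&=2\langle s,\bar f-s\rangle+\|g\|^2-\|g^+\|^2-\|g-g^+\|^2 .
\end{align*}
The first line minus the other two equals
\[
2(\|\xi\|^2-\|R\xi\|^2)+\|\bar f-R\xi\|^2+\|\bar f-R\xi-s\|^2+\|g-g^+\|^2\ge0.\qedhere
\]
\end{proof}

\paragraph{Away from equilibrium}
At a fixed point $\mu_k=\nu$, and the sum in Lemma~\ref{lem:lyap} is nonnegative. Before that, $\mu_k$ and $\nu$ differ by a smooth factor. Conjugating $Q_k$ by such a factor perturbs it by order $\sqrt\eps$, which is too much over $1/\eps$ steps. The next lemma will show that the loss is only of order $\eps$. For a Markov matrix $Q$, let
\[
\Gamma(f,g)(x)=\tfrac12\sum_{x'}Q(x,x')(f(x')-f(x))(g(x')-g(x)),\qquad\Gamma(f)=\Gamma(f,f).
\]

\begin{lemma}[Change of measure]\label{lem:weight}
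Let $Q$ be Markov, self-adjoint and positive semidefinite in $L^2(\mu)$. Let $\nu=W\mu$, where $1/B\le W\le B$, $|QW-W|\le\eta$ and $\Gamma(W)\le\eta$. Then
\[
\langle Qf,f-Qf\rangle_\nu\ge-3B^2\eta\|f\|_\nu^2 .
\]
\end{lemma}

\begin{proof}
Work in $L^2(\mu)$. Let $D=I-Q$, $z=Qf$ and $r=Df$, so that $Dz=Qr$. Splitting $r=Qr+Dr$ and using the product rule $D(fg)=fDg+gDf-2\Gamma(f,g)$, we get
\begin{align*}
\langle Wz,r\rangle&=\langle Wz,Dz\rangle+\langle D(Wz),r\rangle\\
&=\langle W,\Gamma(z)\rangle-2\langle\Gamma(W,z),r\rangle+\langle DW,\tfrac12z^2+zr\rangle+\langle Wr,Qr\rangle .
\end{align*}
By Cauchy--Schwarz, $2|\Gamma(W,z)r|\le W\Gamma(z)+B\eta r^2$. So the first two terms sum to at least $-B\eta\|r\|^2$. Since $\|z\|,\|r\|\le\|f\|$, the third is at least $-\frac32\eta\|f\|^2$. For the last, let $(X,X')$ have law $\mu(x)Q(x,x')$ and put $\omega=\sqrt W$. By symmetry of this law and positivity of $Q$,
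\[
\langle Wr,Qr\rangle=\langle\omega r,Q(\omega r)\rangle+\tfrac12\mathbb E\big[(\omega(X)-\omega(X'))^2r(X)r(X')\big]\ge-\langle\Gamma(\omega),r^2\rangle .
\]
Conclude with $\Gamma(\omega)\le B\eta/4$ and $\|f\|_\mu^2\le B\|f\|_\nu^2$.
\end{proof}

\section{The iterates follow a smooth orbit}\label{s:orbit}

\paragraph{Expansion of one iteration}
The following form of Laplace's method is proved in Appendix~\ref{a:laplace}.

\begin{lemma}\label{lem:laplace}
There are expressions $E_{k,j}(u,q)$ and $\kappa_j(p)$, each a smooth function of $x$ and of finitely many derivatives of $(\nabla u_k,q)$ or of $p$ at $x$, with the following properties. Fix $J\ge1$, let $u$ range over an admissible family, and let $p,q=\Oi(1)$. Set $\ell_k^J=\sum_{0\le j<J}\eps^jE_{k,j}$ and $\kappa^J=\sum_{1\le j<J}\eps^j\kappa_j$. Under \eqref{eq:regime}, with constants depending on these families:
\begin{itemize}
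\item[(i)] $\ell_k=\ell_k^J+O(\eps^J)$ and $\kappa=\kappa^J+O(\eps^J)$ on $\cX$, and $\int e^{\ell_k^J}=1+O(\eps^J)$;
\item[(ii)] $E_{k,0}=\log M_k[u_k]$ and $E_{k,1}=L_{k,u_k}(\frac12\log M_k[u_k]-q)$;
\item[(iii)] if $f=\Oi(\eta)$, then $Q_kf-f=O(\eps\eta)$ on $\cX$;
\item[(iv)] $c\,\gamma_{c\eps}(x-T_{u_k}^{-1}y)\le\pi_k(y,x)\le C\eps^{-d/2}$.
\end{itemize}
\end{lemma}

By (ii), the first-order term vanishes when $e^{2q}=M_k[u_k]$. The second equation of \eqref{eq:log} drives $q$ towards this value at equilibrium. This is the debiasing mechanism.

\paragraph{Approximate fixed points}
On tuples with $\bar v=0$, let $\cL v=\Pi(L_kv_k)_k$. This operator is self-adjoint in $L^2(\rho)$, with
\[
-\langle v,\cL v\rangle=\sum_kw_k\int\nabla v_k\cdot A_{u_k^*}^{-1}\nabla v_k\,\rho .
\]
It is a strongly elliptic system whose kernel consists of the constant tuples. Hence $\cL v=r$ has a smooth solution whenever $r$ is smooth, $\bar r=0$ and $\int r_k\rho=0$ for all $k$. We choose the solution orthogonal to the kernel.

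\begin{lemma}\label{lem:fixed}
Let Assumption~\ref{ass} hold and let $J\ge2$. There are $u_\eps$, $p_\eps$ and $\tilde u_\eps$, polynomial in $\eps$ with smooth coefficients, with $\overline{u_\eps}=\overline{\tilde u_\eps}=0$, such that:
\begin{itemize}
\item[(i)] $u_\eps=u^*+\Oi(\eps^2)$ and $\ell_k^J(u_\eps,p_\eps)=2p_\eps+\kappa^J(p_\eps)+\Oi(\eps^J)$ for all $k$. Moreover,
\[
\exp\bar\ell^J(u_\eps,p_\eps)=\rho+\sum_{2\le j<J}\eps^j\rho_j+\Oi(\eps^J),
\]
where the $\rho_j$ do not depend on $J$.
\item[(ii)] $\tilde u_\eps=u^*+\Oi(\eps)$, $\Pi\ell^J(\tilde u_\eps,0)=\Oi(\eps^J)$ and $\bar\ell^J(\tilde u_\eps,0)=\log\rho+\eps\sigma+\Oi(\eps^2)$, with $\sigma$ as in Theorem~\ref{thm:ibp}.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Start from $(u,p)=(u^*,\frac12\log\rho)$. Suppose that $\ell_k^J-2p-\kappa^J=\eps^jr_k+\Oi(\eps^{j+1})$ for some $1\le j<J$. All the $e^{\ell_k^J}$ have mass $1+O(\eps^J)$, so $\int r_k\rho$ does not depend on $k$. Solve $\cL v=-\Pi r$. Adding $\eps^jv$ to $u$ and $\frac12\eps^j(\bar r+\overline{Lv})$ to $p$ removes the defect of order $j$. This step does not depend on $J$.

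For $j=1$ we have $E_{k,1}(u^*,\frac12\log\rho)=0$. So $r_k=-\kappa_1$ for all $k$, and $v=0$. Thus $u_\eps=u^*+\Oi(\eps^2)$ and $p_\eps=\frac12\log\rho+\Oi(\eps)$. Lemma~\ref{lem:laplace}(ii) then gives $\ell_k^J(u_\eps,p_\eps)=\log\rho+\Oi(\eps^2)$.

(ii) Apply the same induction to $\Pi\ell^J(u,0)$, correcting $u$ only. The first corrector $v$ makes $L_k(v_k+\frac12\log\rho)$ independent of $k$; call it $\sigma$. If $\sigma=0$, each $v_k+\frac12\log\rho$ is constant. Averaging over $k$ shows that $\rho$ is constant.
\end{proof}

Let $\ell_k^\flat$ be $\ell_k^J$ minus the defect $\ell_k^J(u_\eps,p_\eps)-2p_\eps-\kappa^J(p_\eps)$, which is a fixed function of $x$ of size $\Oi(\eps^J)$. The \emph{model system} is \eqref{eq:log} with $(\ell^\flat,\kappa^J)$ in place of $(\ell,\kappa)$. It is posed on $\mathbb T^d$, and $(u_\eps,p_\eps)$ is an exact fixed point of it.

\paragraph{Approximate orbits}
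On the time scale $\tau=\eps t$, the first equation of \eqref{eq:log} suggests the parabolic system
\begin{equation}\label{eq:flow}
\partial_\tau U=\Pi(\log M_k[U_k])_k,\qquad\bar U=0 .
\end{equation}
A \emph{convergent flow} is a smooth solution on $[0,\infty)$ such that $\{U(\tau)\}$ is admissible and $\nabla U(\tau)-\nabla u^*=\Oi(e^{-c\tau})$. The constant solution $U\equiv u^*$ is one example.

\begin{lemma}\label{lem:orbit}
Let $U$ be a convergent flow, and let $u^0=U(0)+\Oi(\eps)$ with $\bar u^0=0$. There is a sequence $(u^t,p^t)$, starting from $u^0$ and $p^0=p^{-1}=0$, that solves the model system up to defects $\Oi(\eps^Je^{-c\eps t})$. The family $(u^t)$ is admissible, $\bar u^t=0$, and
\begin{gather}
(\nabla u^t,p^t)=(\nabla u_\eps,p_\eps)+\Oi(e^{-c\eps t}),\label{eq:decay}\\
\|p^{t+1}-p^t\|_\infty\le C(2^{-t/2}+\eps e^{-c\eps t}).\label{eq:slow}
\end{gather}
\end{lemma}

\begin{proof}
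\emph{A linear estimate.} Let $\cL(\tau)v=\Pi(L_{k,U_k(\tau)}v_k)_k$ and consider
\begin{equation}\label{eq:para}
\partial_\tau v=\cL(\tau)v+r,\qquad v(0)=0,
\end{equation}
where $r=\Oi(e^{-c\tau})$ is piecewise constant in time and $\bar r=0$. On tuples with $\bar v=0$, this system is uniformly strongly parabolic. So $v=\Oi(1)$ on bounded time intervals, by the usual energy estimates. For $m\ge1$, the seminorm $|v|_m=\langle v,(-\cL)^mv\rangle^{1/2}$ is equivalent to $\|\nabla v\|_{H^{m-1}}$. The operator $\cL(\tau)-\cL$ has coefficients $\Oi(e^{-c\tau})$ and no term of order zero. Therefore
\[
\tfrac12\partial_\tau|v|_m^2\le-(1-C_me^{-c\tau})|v|_{m+1}^2+C_me^{-c\tau}|v|_{m+1}.
\]
Also $|v|_{m+1}^2\ge\lambda|v|_m^2$, where $\lambda$ is the spectral gap of $\cL$. It follows that $\nabla v$, and hence $\partial_\tau v$, are $\Oi(e^{-c\tau})$, with a smaller $c$ that does not depend on $m$.

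We now construct sequences with defects $\Oi(\eps^je^{-c\eps t})$ for $j=1,\dots,J$. A defect is the right side of an equation minus its left side. Each sequence will satisfy \eqref{eq:decay} and $\nabla u^t=\nabla U(\eps t)+\Oi(\eps)$, so it is admissible.

\emph{The case $j=1$.} Write $E_0=(E_{k,0})_k$, and define
\begin{align*}
u^t&=U(\eps t)+(u_\eps-u^*)+e^{-\eps t}\big(u^0-U(0)-u_\eps+u^*\big),\\
(Zp)^t&=2p_\eps+\bar E_0(u^t)-\bar E_0(u_\eps).
\end{align*}
Then \eqref{eq:decay} holds by \eqref{eq:Z}. Subtract the fixed-point equations from the model system. Every term of $\ell^J$ and $\kappa^J$ other than $E_0$ carries a factor $\eps$, so it contributes $\Oi(\eps e^{-c\eps t})$ by \eqref{eq:decay}. This bounds the second defect. For the first, use $\Pi E_0(u^*)=0$ and Taylor's formula, which gives
\begin{align*}
E_0(u^t)-E_0(u_\eps)&=E_0(U(\eps t))-E_0(u^*)+\Oi(\eps e^{-c\eps t}),\\
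(u^{t+1}-u^t)/\eps&=\Pi E_0(U(\eps t))+\Oi(\eps e^{-c\eps t}).
\end{align*}

\emph{From $j$ to $j+1$.} Let the defects be $\eps^jr^t$ and $\eps^js^t$. Solve \eqref{eq:para} with $r(\tau)=r^{\lfloor\tau/\eps\rfloor}$ and put $v^t=v(\eps t)$. Integrating over one time step gives
\[
(v^{t+1}-v^t)/\eps=\cL(\eps t)v^t+r^t+\Oi(\eps e^{-c\eps t}).
\]
Solve $(Zg)^t=s^t+\sum_kw_kL_{k,U_k(\eps t)}v_k^t$ with zero initial values. Then $g^t=\Oi(e^{-c\eps t})$ by \eqref{eq:Z}. Replace $(u^t,p^t)$ by $(u^t+\eps^jv^t,p^t+\eps^jg^t)$. Up to $\Oi(\eps^{j+1}e^{-c\eps t})$, this adds $\eps^jL_{k,U_k(\eps t)}v_k^t$ to $\ell_k^\flat$ and leaves $\kappa^J$ unchanged. Both defects therefore gain a factor $\eps$.

Finally, the first equation and \eqref{eq:decay} give $u^{t+1}-u^t=\Oi(\eps e^{-c\eps t})$. The second then gives $(Zp)^{t+1}-(Zp)^t=O(\eps e^{-c\eps t})$. Now \eqref{eq:slow} follows from \eqref{eq:Z}.
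\end{proof}

\paragraph{From the model to the algorithm}
We can now show that the true iterates stay close to this smooth orbit.

\begin{prop}\label{prop:shadow}
Let $N\ge2$ and $J=4N+d$, and let $U,u^0$ be as in Lemma~\ref{lem:orbit}. Start \eqref{eq:alg} from $\sd=1$ and $\log b_k=-u_k^0/\eps+O(\eps^J)$. Then \eqref{eq:main} holds for $Cn_\eps\le t\le\eps^{-N}$.
\end{prop}

\begin{proof}
Restrict $\sd^t=e^{p^t}$ and $b_k^t=e^{p^{t-1}-u_k^t/\eps}$ to $\cX$. By Lemmas~\ref{lem:laplace}(i) and~\ref{lem:orbit}, their logarithms satisfy \eqref{eq:alg} up to $O(\eps^J)$ per step. Let $P,Q_k,\mu_k,\nu$ and $V_t$ be the objects of Section~\ref{s:stability} at this state. The densities $\mu_k$ and $\nu$ lie between $c$ and $C$. Let $\xi^t,f_k^t$ be the logarithms of the true scalings minus $\log\sd^t,\log b_k^t$, and set
\[
\theta_t=\eps^{-d/4}\big(\|\xi^t\|_2+\|f^t\|_2\big).
\]

\emph{Nonlinear terms.} Suppose that $\theta_t,|\xi^t|,|f_k^t|\le1$. Adding $f=f_k^t$ to $\log b_k$ changes $\log\bK a_k$ by
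\[
\log\mathbb E\Big[\frac1{\mathbb E[e^{f(X)}\mid Y]}\Bigm|X\Big].
\]
Lemma~\ref{lem:laplace}(iv) gives $\mathbb E[f(X)^2\mid Y]\le C\theta_t^2$. So this change equals $-Q_kf+O(\theta_t^2)$, and $Q_kf=O(\theta_t)$, uniformly on $\cX$. The kernel of $P$ also has density at most $C\eps^{-d/2}$. Hence $\log\bK\sd$ changes by $P\xi^t+O(\theta_t^2)$, and $P\xi^t=O(\theta_t)$. The errors therefore obey \eqref{eq:lin} up to $O(\theta_t^2+\eps^J)$ in the uniform norm. In particular,
\begin{equation}\label{eq:sup}
\|\xi^{t+1}\|_\infty,\ \|f_k^{t+1}\|_\infty\le\|\xi^t\|_\infty+C(\theta_t+\eps^J).
\end{equation}

\emph{Linear terms.} We have $\nu/\mu_k=1+\chi+O(\eps^J)$, where
\[
\chi=\exp\big(2p^t+\kappa^J(p^t)-\ell_k^\flat(u^t,p^{t-1})\big)-1=\Oi(e^{-c\eps t})
\]
by \eqref{eq:decay}. Apply Lemma~\ref{lem:laplace}(iii) to $\chi$ and $\chi^2$. This verifies the hypotheses of Lemma~\ref{lem:weight} with $\eta=C(\eps e^{-c\eps t}+\eps^J)$. By Lemma~\ref{lem:lyap}, the linear step multiplies $V_t$ by at most $1+C\eta$.

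The form $V_t$ depends on $t$ only through the weights $\nu(x)$ and $\sd(x)\gamma_\eps(x-x')\sd(x')$. From $t$ to $t+1$, these change by factors $1+O(\|p^{t+1}-p^t\|_\infty)$. Since $\langle|f|,P|g|\rangle_\nu\le\|f\|_\nu\|g\|_\nu$, the form changes by such a factor as well. Writing $e_t=V_t(\xi^t,f^t)^{1/2}$ and using \eqref{eq:slow}, we obtain
\[
e_{t+1}\le\big(1+C(2^{-t/2}+\eps e^{-c\eps t}+\eps^J)\big)e_t+C(\theta_t^2+\eps^J).
\]
The product of the prefactors over $t\le\eps^{-N}$ is bounded independently of $\eps$.

\emph{Induction.} Suppose that $\theta_s\le\eps^{J/2}$ and $|\xi^s|,|f_k^s|\le1$ for all $s<t$, where $t\le\eps^{-N}$. Then $\theta_t\le C\eps^{J-N-d/4}\le\eps^{J/2}$. By \eqref{eq:sup}, the uniform errors at time $t$ are at most $C\eps^{J/2-N}\le\eps^N$. So these bounds hold for all $t\le\eps^{-N}$.

The logarithm of the true output is thus within $O(\eps^N)$ of \eqref{eq:out} evaluated on the smooth orbit. For $t\ge Cn_\eps$, \eqref{eq:decay} shows that the latter is $\bar\ell^J(u_\eps,p_\eps)+O(\eps^N)$. Lemma~\ref{lem:fixed}(i) concludes the proof.
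\end{proof}

\paragraph{Proofs of the theorems}
It remains to supply a convergent flow. The next two statements are proved in Appendices~\ref{a:flow} and~\ref{a:warm}.

\begin{prop}\label{prop:flow}
If $K=2$ or $d=1$, then Assumption~\ref{ass} holds and there is a convergent flow with $U(0)=0$.
\end{prop}

\begin{lemma}\label{lem:warm}
Let Assumption~\ref{ass} hold and let $J\ge2$. Take $\tilde u_\eps$ from Lemma~\ref{lem:fixed}(ii) at the order $J'=(d+2)(J+1)$. After any number $t\ge Cn_\eps$ of IBP iterations, $\log b_k=-\tilde u_{\eps,k}/\eps+c_k+O(\eps^J)$ on $\cX$, for some constants $c_k$ with $\bar c=0$.
\end{lemma}

Theorem~\ref{thm:cold} follows from Propositions~\ref{prop:shadow} and~\ref{prop:flow} with $u^0=0$. For Theorem~\ref{thm:warm}, note that multiplying the $b_k$ by $e^{c_k}$ with $\bar c=0$ changes no later output. By Lemma~\ref{lem:warm}, Proposition~\ref{prop:shadow} then applies from time $t_0$, with $U\equiv u^*$ and $u^0=\tilde u_\eps$. Finally, $\log b_k\mapsto\log\bK a_k$ is $1$-Lipschitz in the uniform norm. So Lemma~\ref{lem:warm} shows that the IBP output is $\exp\bar\ell(\tilde u_\eps,0)+O(\eps^2)$, and Lemma~\ref{lem:fixed}(ii) gives Theorem~\ref{thm:ibp}.\qed

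\section{Applications}\label{s:applications}

We work in the setting of Theorem~\ref{thm:cold} or~\ref{thm:warm}, in exact arithmetic.

\paragraph{A fourth-order scheme}
On a given grid, take $\eps=Ch^2\log(1/h)$ with $C$ large, so that \eqref{eq:regime} holds. After $O(h^{-2})$ iterations, the debiased output satisfies
\[
\max_\cX|\alpha^{(t)}-\rho|=O\big(h^4\log^2(1/h)\big).
\]
With the same kernel, IBP has an error of order $h^2\log(1/h)$ unless $\rho$ is constant.

\paragraph{Cost of a prescribed accuracy}
For a uniform error $\delta$, take $\eps\asymp\sqrt\delta$. Up to logarithms, the debiased algorithm then uses $\delta^{-1/2}$ iterations on $\delta^{-d/4}$ points. For nonconstant $\rho$, Theorem~\ref{thm:ibp} shows that IBP needs $\eps=O(\delta)$ in the regime \eqref{eq:regime}. The corresponding counts are $\delta^{-1}$ and $\delta^{-d/2}$.

\paragraph{Extrapolation}
Run the algorithm at $\eps,2\eps,\dots,(N-1)\eps$. Combine the outputs with weights $\lambda_i$ such that $\sum_i\lambda_i=1$ and $\sum_i\lambda_ii^j=0$ for $2\le j<N$. This generalized Vandermonde system is invertible. By \eqref{eq:main}, the combination has uniform error $O(\eps^N)$, and it takes $O(n_\eps)$ iterations.

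\section*{Conclusion}

For smooth positive periodic densities with a smooth positive barycenter, the extra scaling step of \citet{JCG} squares the error of IBP within the same bound on the number of iterations. The result concerns the computed iterates. It makes no claim about $t\to\infty$ at fixed $\eps$, or about the exact minimizer of the Sinkhorn objective. For $K\ge3$ and $d\ge2$, the initial IBP steps can be dropped whenever \eqref{eq:flow} has a convergent flow from zero, by Proposition~\ref{prop:shadow}. We do not know whether Assumption~\ref{ass} guarantees this. Domains with boundary and vanishing densities are not covered.

\appendix

\section{Proof of Lemma~\ref{lem:laplace}}\label{a:laplace}

\paragraph{Kernel expansion}
Drop the index $k$, and write $T=T_u$ and $A=A_u$. The conjugate
\[
\hat u(y)=-\min_{x\in\mathbb R^d}\big(\tfrac12|x-y|^2+u(x)\big)
\]
is admissible, its conjugate is $u$, and $T_{\hat u}=T^{-1}$. Define $\Lambda_uf=e^{-\hat u/\eps}\,\gamma_\eps*(fe^{-u/\eps})$. With $x_0=T^{-1}y$ and $s=\sqrt\eps$, the substitution $x=x_0+sz$ gives
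\begin{equation}\label{eq:Lambda}
\Lambda_uf(y)=\int_{\mathbb R^d}f(x_0+sz)\exp\Big(-\int_0^1(1-r)\,z^\top A(x_0+rsz)z\,dr\Big)\frac{dz}{(2\pi)^{d/2}} .
\end{equation}
If $f=\Oi(1)$, every derivative of the integrand in $(s,x_0)$ is $O(e^{-c|z|^2})$. The integral is even in $s$. So $\Lambda_uf$ has an expansion in powers of $\eps$, with remainders $\Oi(\eps^J)$. Its coefficients are smooth functions of the derivatives of $A$ and $f$ at $x_0$, and the first is $(f/\sqrt{\det A})(x_0)$.

When $\bK$ is replaced by convolution on $\mathbb T^d$, we have
\begin{equation}\label{eq:mu}
\mu=e^q\Lambda_{\hat u}\Big(\frac{\alpha}{\Lambda_ue^q}\Big),\qquad
Qf=\frac{e^q}{\mu}\Lambda_{\hat u}\Big(\frac{\alpha\,\Lambda_u(fe^q)}{(\Lambda_ue^q)^2}\Big),\qquad
\kappa=\log(\Lambda_0e^p)-p,
\end{equation}
and $\int\mu=1$. Composing the expansions defines $E_j$ and $\kappa_j$. The leading terms of $\mu$, $Qf$ and $\kappa$ are $M[u]$, $f$ and $0$. This gives (i) and, by linearity, (iii) in the continuum.

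\paragraph{The first-order term}
Let $A^{ij}$ be the entries of $A^{-1}$, and let subscripts denote derivatives. Under the law proportional to the integrand of \eqref{eq:Lambda} with $f=e^q$,
\[
\mathbb Ez^i=sA^{ij}\big(q_j-\tfrac12A^{lm}u_{jlm}\big)+O(s^3),\qquad\mathbb Ez^iz^j=A^{ij}+O(s^2).
\]
Since $\partial_jA^{ij}=-A^{ij}A^{lm}u_{jlm}$, it follows that
\[
\frac{\Lambda_u(fe^q)}{\Lambda_ue^q}\circ T=f+\frac\eps2e^{-2q}\dv(e^{2q}A^{-1}\nabla f)+O(\eps^2).
\]
The integral of the left side against $M[u]$ is $\int f\mu$. After two integrations by parts, the coefficient of $\eps$ in $\mu$ is
\[
\tfrac12\dv\big(e^{2q}A^{-1}\nabla(M[u]e^{-2q})\big)=M[u]\,L_u\big(\tfrac12\log M[u]-q\big).
\]
This proves (ii).

\paragraph{The grid}
With $\bK$, the integral \eqref{eq:Lambda} becomes a Riemann sum on a shifted lattice of mesh $h/s\le1$. Expand the integrand in $s$ up to order $2J-1$. The remainder is $O(\eps^Je^{-c|z|^2})$, so it contributes $O(\eps^J)$ to both the sum and the integral. Each other term is a polynomial times $e^{-z^\top A(x_0)z/2}$. By Poisson summation, its sum and its integral differ by $O(e^{-c\eps/h^2})$, which is $O(\eps^J)$ under \eqref{eq:regime}.

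The grid versions of $\Lambda_u$ and $\Lambda_{\hat u}$ are positive operators, bounded in the uniform norm. Also $\langle\alpha\rangle=1+O(h^{2J})$. So these errors remain $O(\eps^J)$ when propagated through \eqref{eq:mu}, which proves (i) and (iii) on $\cX$.

Up to a factor in $[c,C]$, $\pi(y,x)$ is the sum over the lifts of $x$ of $\eps^{-d/2}e^{-\beta/\eps}$, where $\beta=\frac12|x-y|^2+u(x)+\hat u(y)$. Since $c|x-x_0|^2\le\beta\le C|x-x_0|^2$, (iv) follows.\qed

\section{Proof of Proposition~\ref{prop:flow}}\label{a:flow}

It suffices to find an admissible solution of \eqref{eq:flow} from zero that converges at a rate $\Oi(e^{-c\tau})$. Its limit then satisfies Assumption~\ref{ass}.

\paragraph{Two inputs}
We use the following result (\citealp[Section~4]{Ber}, building on \citealp{KSW}). The equation
\[
\partial_\tau\varphi=\log M_2[\varphi]-\log\alpha_1,\qquad\varphi(0)=0,
\]
has a global smooth solution on $\mathbb T^d$ with $cI\preceq A_\varphi\preceq CI$. It converges uniformly and exponentially fast to an optimal potential from $\alpha_1$ to $\alpha_2$. By the Evans--Krylov and Schauder estimates, all its derivatives are bounded. By interpolation, it converges at a rate $\Oi(e^{-c\tau})$.

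The map $X=\mathrm{id}+w_2\nabla\varphi$ is a diffeomorphism, because $DX\succeq w_1I$. Define $v$ by $v\circ X=\varphi+\frac{w_2}2|\nabla\varphi|^2$. Differentiation gives $(\nabla v)\circ X=\nabla\varphi$ and $(\partial_\tau v)\circ X=\partial_\tau\varphi$. Put $U_1=-w_2v$ and $U_2=w_1v$. Then $T_{U_1}\circ X=\mathrm{id}$ and $T_{U_2}\circ X=T_\varphi$. So $U$ is admissible, and
\[
M_1[U_1]\circ X=\frac{\alpha_1}{\det DX},\qquad M_2[U_2]\circ X=\frac{M_2[\varphi]}{\det DX}.
\]
Hence $\partial_\tau v=\log M_2[U_2]-\log M_1[U_1]$, which is \eqref{eq:flow}. Exponential convergence is inherited from $\varphi$.

\paragraph{Dimension one}
System \eqref{eq:flow} is strongly parabolic. It has a smooth solution for a short time, which continues as long as it stays admissible. Write $z=\partial_\tau U$, $M_k=M_k[U_k]$, $T_k=T_{U_k}$ and $A_k=1+U_k''$. Unmarked norms are in $L^2(\mathbb T)$. Since $\bar A=1$, we have $A_k\le1/w_k$, $\max_kM_k\ge c$, and
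\begin{equation}\label{eq:Az}
A_k=\frac{e^{z_k}/\alpha_k(T_k)}{\sum_jw_je^{z_j}/\alpha_j(T_j)},\qquad
\partial_\tau z=\Pi\Big(\frac{z_k''}{A_k}+(\log\alpha_k)'(T_k)\,z_k'\Big)_k .
\end{equation}
The $M_k$ are probability densities, so each $z_j-z_k=\log(M_j/M_k)$ has a zero. Thus $\|z\|_\infty\le C\|z'\|$.

The functional $\sum_kw_k\int\hat U_k\alpha_k$ is bounded below, because $\hat U_k\ge-U_k(\tau,0)-\frac18$. Its time derivative is $-D$, where
\[
D=\sum_kw_k\int z_kM_k=\frac12\sum_{j,k}w_jw_k\int(M_j-M_k)(z_j-z_k)\ge c\int\min(|z|,|z|^2).
\]
So $D$ is integrable in time, and $\|z\|_{L^1}\le C(D+\sqrt D)$. Testing \eqref{eq:Az} against $-z''$ and using $1/A_k\ge w_k$ gives $\partial_\tau\|z'\|^2\le-c\|z''\|^2+C\|z'\|^2$. Now $\|z'\|\le\|z''\|$, and $\|z'\|\le\delta\|z''\|+C_\delta\|z\|_{L^1}$ for every $\delta>0$. Hence
\[
\partial_\tau\|z'\|\le-c\|z'\|+C(D+\sqrt D).
\]
It follows that $\|z'\|$ is bounded, and tends to zero if the solution is global. By \eqref{eq:Az}, $A_k\ge c$.

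Suppose that $z$ is bounded in $H^{m-1}$, with $m\ge2$. By \eqref{eq:Az} and $T_k'=A_k$, so are the coefficients of its equation. Therefore
\[
\partial_\tau\|z^{(m)}\|^2\le-c\|z^{(m+1)}\|^2+C\|z^{(m+1)}\|\,\|z\|_{C^m}\le-c'\|z^{(m)}\|^2+C',
\]
where we used $\|z\|_{C^m}\le\delta\|z^{(m+1)}\|+C_\delta$. By induction, the solution is admissible and global.

Finally, $\bar M/M_k=\sum_jw_je^{z_j-z_k}$ has spatial derivative $-z_k'+O(|z||z'|)$. For large $\tau$, integration by parts gives
\[
\partial_\tau D=-\sum_kw_k\int\frac{M_k}{A_k}z_k'\Big(z_k-\frac{\bar M}{M_k}\Big)'\le-c\|z'\|^2\le-c'D .
\]
So $\|z\|$ decays exponentially, and interpolation gives $\partial_\tau U=\Oi(e^{-c\tau})$.\qed

\section{Proof of Lemma~\ref{lem:warm}}\label{a:warm}

For two marginals, convergence rates $1-c\eps$ under suitable assumptions are due to \citet{CDV} and \citet{CCGT}. Like the former, we combine a one-step improvement with a growth bound for the dual objective.

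\paragraph{Setup}
Let $\tilde b_k=e^{-\tilde u_{\eps,k}/\eps}$ and $\tilde a_k=\alpha_k^h/\bK\tilde b_k$. The corresponding plans $\tilde\pi_k$ have marginals $\alpha_k^h$ and $\tilde\mu_k=\tilde\mu_1+O(\eps^{J'})$. Let $(a,b)$ be the scalings at the end of IBP iteration $t\ge1$. Their plans $\pi_k$ have a common $x$-marginal; call their $y$-marginals $\alpha_k'$. Write $\pi_k=\tilde\pi_ke^{F_k\oplus G_k}$, where $(F\oplus G)(y,x)=F(y)+G(x)$ and
\[
F_k=\log(a_k/\tilde a_k)+c_k,\qquad G_k=\log(b_k/\tilde b_k)-c_k,\qquad\langle G_k\rangle=0 .
\]
Then $\bar c=0$ and $\bar G=0$. Since $\log\gamma_\eps$ is $C/\eps$-Lipschitz, so is $\log\bK f$ for every $f>0$, and so are $F_k$ and $G_k$. The common marginal is a geometric mean of probability densities with $C/\eps$-Lipschitz logarithms. Its mass thus lies in $[e^{-C/\eps},1]$. Consequently $|F_k|,|G_k|\le C/\eps$.

Let $\psi(r)=e^r-1-r$ and $I=\sum_kw_k\mathbb E_{\tilde\pi_k}\psi(F_k\oplus G_k)$.

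\paragraph{Growth}
We claim that
\begin{equation}\label{eq:growth}
\|F\|_2^2+\|G\|_2^2\le CI/\eps .
\end{equation}
Fix $k$ and extend $F_k,G_k$ to be constant on grid cells. Put $f=F_k\circ T_{\tilde u_{\eps,k}}$ and $g=G_k$. Since $h^2\le\eps$, the lower bound of Lemma~\ref{lem:laplace}(iv) persists, with a smaller $c$, when $x$ and $y$ move within their cells. So for $s=c\eps$,
\[
I_0:=\iint\gamma_s(x-y)\,\psi(f(y)+g(x))\,dx\,dy\le CI .
\]
We have $\psi(r)\ge c\eps r^2$ for $|r|\le C/\eps$. With norms in $L^2(\mathbb T^d)$, this gives
\begin{equation}\label{eq:local}
\|\gamma_s*f+g\|^2\le\iint\gamma_s(x-y)(f(y)+g(x))^2\,dx\,dy\le CI_0/\eps .
\end{equation}
Let $f_r=\log(\gamma_r*e^f)$, so that $2\partial_rf_r=\Delta f_r+|\nabla f_r|^2$. Minimizing over the value $g(x)$ for each $x$ gives
\[
I_0\ge\int(f_s-f)=\frac12\int_0^s\|\nabla f_r\|^2\,dr .
\]
Choose $r\in(0,s]$ with $\|\nabla f_r\|^2\le2I_0/s$. The function $f_r-\gamma_r*f$ takes values in $[0,C/\eps]$ and has integral at most $I_0$. So its squared norm is at most $CI_0/\eps$. By Poincar\'e's inequality,
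\[
\Var(\gamma_s*f)\le\Var(\gamma_r*f)\le CI_0/\eps .
\]
Since $\int g=0$, \eqref{eq:local} now bounds first $\|g\|^2$ and then $\|f\|^2$ by $CI_0/\eps$. This proves \eqref{eq:growth}.

\paragraph{Descent}
IBP alternately minimizes
\[
\Psi(a,b)=\sum_kw_k\langle a_k\bK b_k-\alpha_k^h\log a_k\rangle
\]
over $a$, and over $b$ subject to $\prod_kb_k^{w_k}=1$. Put $\Phi_t=\Psi(a,b)-\Psi(\tilde a,\tilde b)$. Then $\Phi_1\le C/\eps$, and
\[
\Phi_t=I+\sum_kw_k\langle\tilde\mu_kG_k\rangle=I+O(\eps^{J'-1}).
\]
The next update of $a$ decreases $\Psi$ by
\[
\sum_kw_k\Big\langle\alpha_k^h\log\frac{\alpha_k^h}{\alpha_k'}-\alpha_k^h+\alpha_k'\Big\rangle\ \ge\ H^2:=\sum_kw_k\big\|\sqrt{\alpha_k'}-\sqrt{\smash[b]{\alpha_k^h}}\big\|_2^2 .
\]
Use $\psi(r)\le r(e^r-1)$, the identity $x-y=(\sqrt x-\sqrt y)^2+2\sqrt y(\sqrt x-\sqrt y)$, and \eqref{eq:growth}:
\[
I\le\sum_kw_k\langle(\alpha_k'-\alpha_k^h)F_k\rangle+C\eps^{J'-1}\le\frac{CH^2}\eps+CH\sqrt{I/\eps}+C\eps^{J'-1}.
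\]
Thus $H^2\ge c\eps I-C\eps^{J'}$, and $\Phi_{t+1}\le(1-c\eps)\Phi_t+C\eps^{J'}$. For $t\ge Cn_\eps$ we get $I\le C\eps^{J'-1}$, and hence $\|G\|_2^2\le C\eps^{J'-2}$.

By the Lipschitz bound, $|G_k|\ge\frac12\|G_k\|_\infty$ on a ball of radius $c\eps\|G_k\|_\infty$ around some grid point. Therefore
\[
\|G_k\|_\infty^{d+2}\le C\eps^{-d}\|G_k\|_2^2\le C\eps^{(d+2)J},
\]
which is the claim.\qed

\end{document}
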